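# On the Best Variance Bound for Local Linear Regression with Pseudo Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local linear smoother can be protected against sparse design by tiling the design space and adding an interpolated pseudo observation to each empty tile. Hall, Seifert and Turlach (2001) showed that, in two dimensions, the conditional variance is then at most a constant multiple of the error variance $\sigma^2$. Their constant grows with the number of pseudo points in the smoothing window. We prove that the best constant is exactly 1, provided the kernel is radial, compactly supported, and continuous and positive inside its support, the tiles are no wider than a fixed small multiple of the bandwidth, and the interpolation weights have Euclidean norm at most one. The bound holds for every design, at every point and in every dimension, although the smoother's weights can be negative. For the bivariate Epanechnikov kernel, squares with side one tenth of the bandwidth suffice. For local polynomials of degree at least two, in dimension $d\ge2$, we find the exact limit of the worst-case variance as the tiles shrink, and show that it exceeds $\sigma^2$. Finally, for local linear smoothing with the Epanechnikov kernel, a different imputation rule attains the constant 1 with only $O(d^2\log d)$ pseudo points per window.

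*Keywords:* Imputation; Interpolation; Local Polynomials; Nonparametric Regression; Pseudo Data; Sparse Design; Variance Inflation.

## 1. INTRODUCTION

Local linear regression has very good asymptotic properties (Fan 1993; Ruppert and Wand 1994), but its finite-sample variance can be arbitrarily large. A few nearly collinear design points in the smoothing window are enough to cause this, and with compactly supported kernels the unconditional variance is typically infinite (Seifert and Gasser 1996). By contrast, a smoother with nonnegative weights summing to one never has variance above $\sigma^2$, that of a single response.

Most remedies alter the smoother. They include ridging and shrinkage (Seifert and Gasser 1996; Cheng, Hall and Titterington 1997; Deng, Chu and Cheng 2001), weighting by design spacings (Linke et al. 2022), and recentring a Nadaraya–Watson estimator so that nonnegative weights are retained (Mammen and Marron 1997). Chu and Deng (2003) obtain bounded variance by replacing the whole sample with pilot estimates on a grid. In approximation theory, where the method is called moving least squares, stability has been studied for quasi-uniform points (Levin 1998), for random points (Tapiro-Moshe, Aizenbud and Sober 2026), and with regularisation (Hielscher, Pöschl and Wünsche 2026).

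The method of Hall and Turlach (1997) leaves both the smoother and the observations unchanged, and merely fills gaps with interpolated values. Hall, Seifert and Turlach (2001), referred to below as HST, developed it for bivariate design. The explicit form of their Theorem 4.1 is

$$\operatorname{var}\{\hat g(x)\mid X\}\le (B+1)\,\kappa\,\sigma^2. \tag{1.1}$$

Here $B$ bounds the number of pseudo points in a window, and $x$ must lie in a triangle of design points whose kernel weights are at least $1/\kappa$ times the maximum. HST meet this requirement by using small enough tiles. However, $B$ diverges as the tiles shrink, so (1.1) suggests that thorough imputation might itself inflate variance.

We show that it does not. Once the tiles are smaller than a fixed multiple of the bandwidth, the factor $(B+1)\kappa$ can be replaced by 1, and by nothing smaller. The result applies to HST's own estimator, with their tiling rule and their whole class of interpolation rules, and it holds in every dimension. We know of no earlier sharp bound for this estimator.

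The explanation is not that the weights become nonnegative. Clusters of observations produce negative weights however fine the tiling is. But weights can be negative only if the linear function that generates them is steep. A steep function has a large sum of squares over the tiles, and the normal equations then force it to be small at the point of estimation. This gain offsets the correlation among the pseudo data.

The argument is special to local linear fitting. For higher degrees, in dimension at least two, we determine the limiting worst-case variance, which exceeds $\sigma^2$. We also give an imputation rule that is economical in high dimensions, and improve (1.1) under its original hypotheses. Our finite-sample results concern variance only; we make no claim about worst-case bias.

The estimator and the rules are defined in Section 2. Section 3 contains three examples that can be computed by hand. The results are stated in Section 4 and proved in the appendices.

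## 2. METHODOLOGY

### 2.1. Model and Basic Estimator

The design $X=(X_1,\dots,X_n)$ consists of $n\ge1$ arbitrary points of $\mathbb R^d$, with ties allowed. The responses $Y=(Y_1,\dots,Y_n)^T$ satisfy $E(Y_i\mid X)=g(X_i)$ and

$$\operatorname{var}(c^TY\mid X)\le\sigma^2\|c\|^2\qquad\text{for all }c\in\mathbb R^n.$$

Uncorrelated errors with variances at most $\sigma^2$ are included.

The kernel $K$ is radial, continuous and positive on the open unit ball, zero elsewhere, and scaled so that $\sup K=1$. An example is the Epanechnikov kernel $(1-\|u\|^2)_+$. Let $\omega_d$ be the volume of the unit ball, let $k_0=\int K$, and let $\nu$ be the probability measure with density $K/k_0$. Put

$$\mu=\int u_1^2\,d\nu,\qquad \tau=k_0\mu/\omega_d .$$

The *window* at $x$ is the open ball with centre $x$ and radius $h$, the bandwidth.

Pseudo data are added to the sample to form pairs $(X_j^*,Y_j^*)$. We index the real observations by $\mathcal R$ and the pseudo observations by $\mathcal P$. For fixed $x$, write $u_j=(X_j^*-x)/h$ and $K_j=K(u_j)$.

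Let $\Pi_p$ be the space of polynomials of degree at most $p$ on $\mathbb R^d$. The local polynomial estimator is well defined when the quadratic form $\sum_jK_jq(u_j)^2$ is positive definite on $\Pi_p$. It is then

$$\hat g(x)=\sum_jw_jY_j^*,\qquad w_j=K_j\,\ell(u_j),$$

where $\ell\in\Pi_p$ solves the normal equations

$$\sum_jK_j\,\ell(u_j)\,q(u_j)=q(0)\qquad\text{for all }q\in\Pi_p. \tag{2.1}$$

Taking $q=1$ and $q=\ell$ gives

$$\sum_jw_j=1,\qquad \sum_jK_j\,\ell(u_j)^2=\ell(0)>0. \tag{2.2}$$

The local linear estimator is the case $p=1$.

### 2.2. Imputation Rules

*Rule 1: Tiling method (HST).* Partition $\mathbb R^d$ into measurable tiles of equal volume $vh^d$ and diameter at most $\epsilon h$. Mark one point in each tile, for example its centre. Add a pseudo design point at the mark of every tile that contains no observation, including tiles outside the convex hull of the design.

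Only tiles within distance $h$ of the region of estimation matter. We write $M=k_0/v$ for the effective number of tiles in a window.

For the second rule, given a unit vector $\xi$, define

$$\phi_\xi(u)=K(u)\{(\xi^Tu)^2+2\xi^Tu\}.$$

Call $\mathcal G\subset\mathbb R^d$ a *scaffold of size $B$* if every open unit ball contains at most $B$ of its points and

$$\sum_{\gamma\in\mathcal G}\phi_\xi(\gamma-y)\ge1\qquad\text{for all }y\in\mathbb R^d\text{ and all unit vectors }\xi. \tag{2.3}$$

*Rule 2: Scaffold method.* Call $x$ *deficient* if the matrix $\sum_{i\in\mathcal R}K_i\,(1,u_i^T)^T(1,u_i^T)$ has an eigenvalue less than $B+1$. Add every point of $h\mathcal G$ that lies in the window of some deficient point.

Each rule produces one augmented data set, which is used for all $x$.

### 2.3. Interpolation Rules

Pseudo responses have the form $Y_j^*=a_j^TY$, where $a_j$ may depend on the design but not on the responses. We call the rule *admissible* if $\|a_j\|\le1$ for each $j$. This is the assumption made by HST. We call it *convex* if each $a_j$ has nonnegative components summing to one.

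Convex rules are admissible. They include the Dirichlet rule, which copies the nearest response, and Delaunay interpolation extended by projection onto the convex hull.

## 3. NUMERICAL EXAMPLES

Here $d=2$, the kernel is Epanechnikov, Rule 1 is used, and the errors are uncorrelated with variance $\sigma^2$.

Our first example shows that coarse tiles can give variance above $\sigma^2$. Take squares of side $h/\sqrt5$, the limiting size in Table 2.1 of HST, marked at their centres. Let $x$ be a vertex of the tiling, and use coordinates $y$ with origin $x$ and the tile side as unit. Sixteen centres lie in the window. Leave empty the seven tiles centred at $(\pm\frac12,\pm\frac12)$, $(\frac32,\frac12)$, $(\frac12,\frac32)$ and $(\frac32,\frac32)$. In each of the other nine, let an observation approach the outermost corner, so that its weight tends to zero.

With $t=y_1+y_2$, the limiting sums are $\sum K_j=4.7$, $\sum K_jt_j=2.3$ and $\sum K_jt_j^2=6.7$. By symmetry $\ell=(67-23t)/262$, so the point $(\frac32,\frac32)$ has weight $-1/1310$. If it copies one response and the other six copy a second, the variance tends to $\sigma^2(1311^2+1)/1310^2>\sigma^2$.

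The second example shows that fine tiles do not remove negative weights. Put $N$ observations at each of the points $x+h(\frac12,\pm\frac12)$. By Lemma B.1 below, as $N\to\infty$ the function $\ell$ tends to a positive multiple of $1-2u_1$. Pseudo points with first coordinate $u_1>\frac12$ in the window therefore receive negative weights.

The third example concerns $p=2$ and the Dirichlet rule. Put one observation at $x$ and $k$ equally spaced observations on the circle of radius $\sqrt2\,h$ about $x$. As $\epsilon\to0$, the function $M\ell$ tends to $3-6\|u\|^2$. As $k\to\infty$, the Dirichlet cell of the first observation tends to the disc $\|u\|^2\le\frac12$. The coefficient of the first response thus tends to

$$\int_0^{1/2}(3-6s)\,2(1-s)\,ds=\tfrac54,$$

and the limiting variance is at least $25\sigma^2/16$.

## 4. THEORETICAL PROPERTIES

The assumptions of Section 2.1 are in force throughout. Our main result is the following.

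**Theorem 4.1.** *Let $p=1$ and $d\ge1$. There is an $\epsilon_0>0$, depending only on $K$ and $d$, with the following property. Under Rule 1 with $\epsilon\le\epsilon_0$, and any admissible interpolation rule, $\hat g(x)$ is well defined and*

$$\operatorname{var}\{\hat g(x)\mid X\}\le\sigma^2 \tag{4.1}$$

*for every $n$, every design and every $x\in\mathbb R^d$. Moreover:*

*(a) if $K$ is Lipschitz on $\mathbb R^d$ with constant $\lambda$, one may take $\epsilon_0=\tau/(9\lambda+13)$;*

*(b) if $d=2$, $K$ is the Epanechnikov kernel and the tiles are squares marked at their centres, the conclusion holds whenever their side is at most $h/10$.*

The constant cannot be reduced, since a convex rule gives $\hat g(x)=Y_1$ when $n=1$. The first example of Section 3 shows that some restriction on tile size is necessary. We do not claim that the sizes in (a) and (b) are the largest possible.

For squares of side $h/10$, the right-hand side of (1.1) exceeds $270\sigma^2$. For squares of any side up to $h/\sqrt5$ it is at least $17\sigma^2$. Note also that a tiling fine enough for a bandwidth $h_0$ is fine enough for all $h\ge h_0$. One imputation therefore gives (4.1) for all those bandwidths, which may vary with $x$ and with the design. In the same situation, (1.1) grows like $(h/h_0)^2$.

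We next consider higher degrees. For a marked tiling $\mathcal T$, let $V_p(\mathcal T)$ be the supremum of $\sigma^{-2}\operatorname{var}\{\hat g(x)\mid X\}$ over $n$, designs, points $x$ and admissible interpolation rules, when $\operatorname{Cov}(Y\mid X)=\sigma^2I$. Let $V_p^c(\mathcal T)$ be the corresponding supremum over convex rules.

Let $\mathcal Q_p$ consist of those $q\in\Pi_p$ that are positive at the origin and negative somewhere in the open unit ball. With $q_\pm=\max(\pm q,0)$, put

$$J_\pm(q)=\frac{q(0)\int q_\pm\,d\nu}{\int q^2\,d\nu},\qquad \Gamma_p=\sup_{0\ne q\in\Pi_p}\frac{q(0)^2}{\int q^2\,d\nu}.$$

**Theorem 4.2.** *Let $d\ge2$ and $p\ge2$, and use Rule 1. Along any sequence of marked tilings with $\epsilon\to0$,*

$$V_p(\mathcal T)\to C_p=\sup_{q\in\mathcal Q_p}\{J_+(q)+J_-(q)\}^2,\qquad V_p^c(\mathcal T)\to C_p^c=\sup_{q\in\mathcal Q_p}\{J_+(q)^2+J_-(q)^2\}.$$

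*Furthermore, $1<C_p^c\le C_p\le\Gamma_p$.*

Thus the variance stays bounded as the tiles shrink in these degrees too, but (4.1) fails. For the bivariate Epanechnikov kernel and $p=2$ we have $\Gamma_2=3$, and the choice $q=3-6\|u\|^2$ gives $9/4\le C_2\le3$.

Tilings are wasteful when $d$ is large. A tile of diameter at most $h$ has volume at most $\omega_d(h/2)^d$. Far from the data, Rule 1 therefore places at least $2^d$ pseudo points in a window on average. Rule 2 can do much better.

**Theorem 4.3.** *Let $p=1$. Under Rule 2, with any scaffold and any admissible interpolation rule, $\hat g(x)$ is well defined and (4.1) holds for every design and every $x$. For the Epanechnikov kernel and each $d\ge2$, there is a periodic scaffold of size at most $Cd^2\log d$, where $C$ is an absolute constant.*

An empty window needs at least $d+1$ pseudo points for the fit to be defined. We have not closed the gap between these two orders.

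For arbitrary imputation rules, including coarse tilings, (1.1) can be improved under its own hypotheses.

**Proposition 4.4.** *Let $p=1$, let $\hat g(x)$ be well defined, and let the interpolation rule be admissible. Suppose the window contains at most $B$ pseudo points, and $x$ lies in the convex hull of the points $X_j^*$ with $K_j\ge1/\kappa$. Then, with $H=(B+1)\kappa$,*

$$\operatorname{var}\{\hat g(x)\mid X\}\le\sigma^2\min\Big\{H,\ \tfrac14\big(1+\sqrt{1+H}\,\big)^2\Big\}.$$

This is strictly better than (1.1) whenever $B\ge1$, by a factor that tends to four as $H\to\infty$.

Finally, fine tiles have no first-order cost in mean squared error at interior points. HST state unconditional expansions when $nh^2$ grows at least as a power of $n$. For mean squared error, divergence at any rate is enough.

**Corollary 4.5.** *Let the pairs $(X_i,Y_i)$ be independent and identically distributed, with conditional variance $\sigma^2$. Suppose the design density $f$ is continuous and positive at $x$, and $g$ is bounded and is twice continuously differentiable near $x$. Take $p=1$, a convex interpolation rule, and a fixed tiling as in Theorem 4.1, scaled by $h$. If $h\to0$ and $nh^d\to\infty$, then*

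$$E\{\hat g(x)-g(x)\}^2=\tfrac14h^4\mu^2\{\Delta g(x)\}^2+\frac{\sigma^2\int K^2}{k_0^2\,f(x)\,nh^d}+o\Big(h^4+\frac1{nh^d}\Big).$$

## Appendix A: Proof of Theorem 4.1

### A.1. A criterion for the bound

Let $e_i$ be the $i$th unit vector of $\mathbb R^n$. Then $\hat g(x)=c^TY$, where

$$c=\sum_{\mathcal R}w_ie_i+\sum_{\mathcal P}w_ja_j,$$

and the conditional variance is at most $\sigma^2\|c\|^2$. We use two bounds on $\|c\|$. First, the triangle inequality and (2.2) give

$$\|c\|\le1\quad\text{if all the }w_j\text{ are nonnegative.} \tag{A.1}$$

Second, put $m=\sum_{\mathcal P}K_j$. Using $K\le1$, the Cauchy–Schwarz inequality twice, and (2.2),

$$\begin{aligned}\|c\|&\le\Big(\sum_{\mathcal R}w_i^2\Big)^{1/2}+\sum_{\mathcal P}|w_j|\\&\le\Big\{\sum_{\mathcal R}K_i\ell(u_i)^2\Big\}^{1/2}+m^{1/2}\Big\{\sum_{\mathcal P}K_j\ell(u_j)^2\Big\}^{1/2}\le\{(1+m)\,\ell(0)\}^{1/2}.\end{aligned} \tag{A.2}$$

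With $B$ in place of $m$, this is the inequality behind HST's proof. Similar estimates are used for Lebesgue constants of moving least squares (e.g. Hielscher, Pöschl and Wünsche 2026). The new step is to show that the right-hand side is at most 1 whenever (A.1) does not apply.

**Lemma A.1.** *Let $p=1$. For a unit vector $\xi$, put $t_j=\xi^Tu_j$ and*

$$S(\xi)=\sum_{\mathcal P}K_j(t_j^2+2t_j)+4\sum_{\mathcal R}K_i\,(t_i)_+.$$

*If $S(\xi)\ge1$ for every $\xi$, then $\hat g(x)$ is well defined, and either all weights are nonnegative or $(1+m)\ell(0)\le1$. In particular, (4.1) holds for admissible rules.*

*Proof.* If the estimator is not well defined, all $u_j$ with $K_j>0$ lie in a hyperplane $\xi^Tu=t_0$. We may choose the sign of $\xi$ so that $t_0\le0$. Since $t^2+2t\le0$ on $[-1,0]$, we get $S(\xi)\le0$, a contradiction.

Write $\ell(u)=\ell(0)(1+\beta\,\xi^Tu)$, with $\beta\ge0$ and $\|\xi\|=1$. If $\beta\le1$, all weights are nonnegative. If $\beta>1$, then for every real $t$,

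$$(1+\beta t)^2\ge1+\beta(t^2+2t)\qquad\text{and}\qquad(1+\beta t)^2\ge4\beta t_+.$$

Apply the first inequality to the pseudo points and the second to the real points. By (2.2),

$$\frac1{\ell(0)}=\sum_jK_j(1+\beta t_j)^2\ge m+\beta S(\xi)\ge m+1.$$

The final assertion follows from (A.1) and (A.2). ∎

### A.2. General tilings

Under Rule 1, choose one point of the augmented design from each tile $T$, and call its rescaled position $u_T$. Every pseudo point is chosen. Write $\|q\|_\nu^2=\int q^2d\nu$.

**Lemma A.2.** *There is an $\eta=\eta(\epsilon;K,d,p)$, tending to zero with $\epsilon$, such that*

$$\Big|M^{-1}\sum_TK(u_T)\psi(u_T)-\int\psi\,d\nu\Big|\le\eta$$

*whenever $\psi(u)=(\xi^Tu)^2+2\xi^Tu$ with $\|\xi\|=1$, or $\psi$ is one of $q^2,q_+,q_-$ with $q\in\Pi_p$ and $\|q\|_\nu=1$.*

*Proof.* The left-hand side is at most

$$k_0^{-1}\int\sup_{\|y-u\|\le\epsilon}|K(y)\psi(y)-K(u)\psi(u)|\,du. \tag{A.3}$$

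The integrand vanishes for $\|u\|\ge1+\epsilon$. The functions $\psi$ are uniformly bounded and uniformly Lipschitz on the ball of radius 2. The kernel is bounded, and is continuous off the unit sphere. Dominated convergence completes the proof. ∎

Since $4t_+\ge t^2+2t$ on $[-1,1]$, and real points contribute nonnegative terms to $S(\xi)$,

$$S(\xi)\ge\sum_T\phi_\xi(u_T)\ge M(\mu-\eta).$$

We have $v\le\omega_d\epsilon^d$, so $M\ge k_0/(\omega_d\epsilon^d)$. Hence $S(\xi)\ge1$ for all $\epsilon$ below a threshold depending only on $K$ and $d$. Lemma A.1 now gives (4.1).

In case (a), $\phi_\xi$ is Lipschitz with constant $3\lambda+4$, and $\int\phi_\xi=\omega_d\tau$. Also $\epsilon\le\tau\le1/(d+2)$, so $(1+\epsilon)^d\le3$. The bound (A.3) gives

$$vS(\xi)\ge\omega_d\{\tau-3(3\lambda+4)\epsilon\}\ge\omega_d\epsilon\ge v.$$

This proves (a).

### A.3. Square tiles and the Epanechnikov kernel

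Work in the coordinates $u$, and let the side be $\delta\le0.1$. Put $\rho=0.071$ and $R=1-\rho$. Every point of a tile is within $\rho$ of its centre. With $t=\xi^Tu$, define

$$\chi(u)=2.9\,(1-\|u\|^2/R^2)_+\,(t-\rho)_+,\qquad \zeta(u)=\max\{-\phi_\xi(u),0\}.$$

*Step 1: a tile with centre $z$ contributes at least $\chi(z)-\zeta(z)$ to $S(\xi)$.* An empty tile contributes $\phi_\xi(z)$. This equals $-\zeta(z)$ if $\xi^Tz<0$, and then $\chi(z)=0$. Otherwise it is at least $\chi(z)$, because $t^2+2t\ge2.9(t-\rho)$ for all $t$.

An occupied tile contributes at least $4K(u)(\xi^Tu)_+\ge0$ for some $u$ with $\|u-z\|\le\rho$. If $\chi(z)>0$, then $\|z\|<R$ and

$$K(u)\ge1-(\|z\|+\rho)^2\ge R^2-\|z\|^2,\qquad \xi^Tu\ge\xi^Tz-\rho.$$

Since $4R^2>2.9$, the contribution is at least $\chi(z)$.

*Step 2: the sum of $\chi$.* Integrating over the half-disc $\{t>0,\ \|u\|<R\}$,

$$\int\chi\ge2.9\,(4R^3/15-\pi\rho R^2/4)>0.480.$$

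Let $F$ be a continuous, compactly supported, piecewise smooth function on the line. The Euler–Maclaurin formula states that

$$\delta\sum_kF(s_0+k\delta)-\int F=-\frac{\delta^2}2\int\tilde B_2\Big(\frac{s-s_0}\delta\Big)\,dF'(s),$$

where the periodic Bernoulli function $\tilde B_2$ takes values in $[-\frac1{12},\frac16]$. The measure $dF'$ has total mass zero. The error is therefore at most $\delta^2/8$ times the mass of its negative part.

Restrict $\chi$ to a line $u_0+sb$, where $\|b\|=1$, $u_0\perp b$, $\|u_0\|<R$ and $\alpha=\xi^Tb\ge0$. This gives

$$F(s)=2.9R^{-2}(r^2-s^2)_+(A+\alpha s)_+,$$

with $r^2=R^2-\|u_0\|^2$ and $A\le\|u_0\|(1-\alpha^2)^{1/2}$. Where $F>0$ we have $-F''=2.9R^{-2}(2A+6\alpha s)$, and the jumps of $F'$ are nonnegative. So the negative part of $dF'$ has mass at most

$$2.9R^{-2}(4A_+r+3\alpha r^2)\le2.9\{2(1-\alpha^2)^{1/2}+3\alpha\}\le2.9\sqrt{13}<10.5.$$

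Apply the one-dimensional estimate first along the rows of centres, of which at most $2R/\delta+1$ meet the support. Then apply it along the perpendicular lines, and integrate over an interval of length $2R$. The result is

$$\delta^2\sum_z\chi(z)\ge0.480-(4R+\delta)\,10.5\,\delta^2/8\ge0.480-5.01\,\delta^2.$$

*Step 3: the sum of $\zeta$.* Put $s=-t$, and let $y$ be the orthogonal coordinate. Then $\zeta=(1-s^2-y^2)(2s-s^2)$ on the half-disc $\{s>0,\ s^2+y^2<1\}$, and $\zeta=0$ elsewhere. Thus $\int\zeta=8/15-\pi/24<0.403$.

On the half-disc, $|\zeta_{ss}|\le5$, $|\zeta_{yy}|\le2$ and $|\zeta_{sy}|\le4$, so the Hessian is at least $-9I$. Along any line the jumps in the derivative of $\zeta$ are nonnegative. Hence $\zeta+\frac92\|u\|^2$ is convex. By Jensen's inequality, $\zeta(z)$ exceeds the average of $\zeta$ over its tile by at most $\frac92\cdot\delta^2/6=0.75\,\delta^2$.

The tiles with $\zeta(z)>0$ lie within $\rho$ of the half-disc. Their total area is at most $\pi/2+(\pi+2)\rho+\pi\rho^2<2$. Consequently

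$$\delta^2\sum_z\zeta(z)\le0.403+1.5\,\delta^2.$$

The three steps give $S(\xi)\ge0.077\,\delta^{-2}-6.51\ge1.19$. Lemma A.1 proves (b). ∎

## Appendix B: Proof of Theorem 4.2

*The constants.* Clearly $C_p^c\le C_p$. The Cauchy–Schwarz inequality gives $J_+(q)+J_-(q)\le q(0)/\|q\|_\nu$, so $C_p\le\Gamma_p$.

Let $L\in\Pi_p$ satisfy $\int Lq\,d\nu=q(0)$ for all $q\in\Pi_p$. Then $L(0)=\int L^2d\nu>0$ and $\int L\,d\nu=1$. Since $p\ge2$, we also have $\int L\|u\|^2d\nu=0$, so $L\in\mathcal Q_p$. It follows that $J_+(L)=\int L_+\,d\nu>1$, and hence $C_p^c>1$.

*Upper bounds.* Take $\epsilon$ so small that $\eta<1$. The estimator is then well defined, by Lemma A.2. If $\ell\ge0$ on the open unit ball, (A.1) applies. Otherwise $q=\ell/\|\ell\|_\nu$ belongs to $\mathcal Q_p$.

By (2.2) and Lemma A.2, $\ell(0)\ge(1-\eta)M\|\ell\|_\nu^2$. Therefore

$$M\|\ell\|_\nu\le\frac{q(0)}{1-\eta},\qquad \sum_{\mathcal R}w_i^2\le\ell(0)\le\frac{\Gamma_p}{(1-\eta)M}.$$

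Let $W_+$ and $W_-$ be the sums of the positive and negative parts of the pseudo weights. By Lemma A.2 again,

$$W_\pm\le M\|\ell\|_\nu\Big(\int q_\pm\,d\nu+\eta\Big)\le\frac{J_\pm(q)+\eta\,\Gamma_p^{1/2}}{1-\eta}.$$

For an admissible rule, $\|\sum_{\mathcal P}w_ja_j\|\le W_++W_-$. For a convex rule, this vector equals $W_+a-W_-a'$ for probability vectors $a,a'$. Since $a^Ta'\ge0$, its squared norm is at most $W_+^2+W_-^2$. Letting $\epsilon\to0$ gives $\limsup V_p\le C_p$ and $\limsup V_p^c\le C_p^c$.

*Lower bounds.* The idea is to prescribe the shape of $\ell$ by placing clusters of observations at its intended zeros.

**Lemma B.1.** *Let $p\ge1$ and $0\ne q\in\Pi_p$. Suppose $z_1,\dots,z_k$ lie in the open unit ball, and the members of $\Pi_p$ vanishing at all of them are exactly the multiples of $q$. Let the design consist of $N$ observations at each point $x+hz_i$. Then under Rule 1, for all sufficiently small $\epsilon$,*

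$$\ell\to\frac{q(0)\,q}{\sum_{\mathcal P}K_jq(u_j)^2}\qquad\text{as }N\to\infty.$$

*Proof.* The pseudo design does not depend on $N$, and it omits at most $k$ tiles. Lemma A.2 therefore holds for sums over $\mathcal P$, with error $\eta+O(k/M)$. In particular, for small $\epsilon$ the form $\sum_{\mathcal P}K_js(u_j)^2$ is positive definite on $s\in\Pi_p$.

By (2.2),

$$\ell(0)=\sum_{\mathcal P}K_j\ell(u_j)^2+N\sum_{i=1}^kK(z_i)\ell(z_i)^2.$$

The left-hand side is linear in $\ell$, so $\ell$ stays bounded and each $\ell(z_i)\to0$. Every limit point of $\ell$ is thus a multiple of $q$. Equation (2.1) reads $\sum_{\mathcal P}K_j\ell(u_j)q(u_j)=q(0)$, which identifies the multiple. ∎

We claim that the lemma applies to a dense subset of the open set $\mathcal Q_p$. Let $n_k=\dim\Pi_k=\binom{d+k}{d}$. For $d\ge2$ this sequence is strictly convex, and $n_0=1$. Hence

$$n_k+n_{p-k}-1<n_p\qquad(1\le k<p).$$

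After normalising one factor, the products of a member of $\Pi_k$ and a member of $\Pi_{p-k}$ form a smooth image of a manifold of dimension $n_k+n_{p-k}-1$. They are therefore a null set in $\Pi_p$. So irreducible polynomials of degree exactly $p$ are dense in $\mathcal Q_p$.

Let $q$ be one of them. Rotate coordinates so that $q$ is negative at a point of the last axis inside the ball, and write $u=(u',u_d)$. For every $u'$ near zero, $q(u',\cdot)$ has a zero inside the ball.

Suppose $s\in\Pi_p$ vanishes at all zeros of $q$ in the ball, but is not divisible by $q$. By Gauss's lemma, $q$ and $s$ are coprime as polynomials in $u_d$ over the field $\mathbb R(u')$. Clearing denominators in Bézout's identity gives polynomials $A_1,A_2$ such that $A_1q+A_2s$ is a nonzero polynomial in $u'$ alone. It vanishes for all $u'$ near zero, which is impossible.

Thus $q$ divides $s$, and by degree $s$ is a scalar multiple of $q$. As $\Pi_p$ is finite-dimensional, finitely many of the zeros already force this conclusion. The claim follows.

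Fix such a $q$, and take the design of Lemma B.1. Each individual real weight tends to zero as $N\to\infty$. Under the admissible rule $a_j=\operatorname{sgn}\{q(u_j)\}\,e_1$, the coefficient of $Y_1$ tends to

$$q(0)\sum_{\mathcal P}K_j|q(u_j)|\Big/\sum_{\mathcal P}K_jq(u_j)^2.$$

As $\epsilon\to0$, this tends to $J_+(q)+J_-(q)$.

For a convex rule, take $a_j=e_1$ when $q(u_j)\ge0$ and $a_j=e_2$ otherwise. In the same way, the coefficients of $Y_1$ and $Y_2$ tend to $J_+(q)$ and $-J_-(q)$.

The functionals $J_\pm$ are continuous on $\mathcal Q_p$. Taking suprema over the dense subset gives $\liminf V_p\ge C_p$ and $\liminf V_p^c\ge C_p^c$. ∎

## Appendix C: Proof of Theorem 4.3

If $x$ is deficient, all points of $h\mathcal G$ in its window have been added. Then $S(\xi)\ge1$ by (2.3), and Lemma A.1 applies. If $x$ is not deficient, the estimator is well defined and (2.2) gives $\ell(0)\ge(B+1)\ell(0)^2$. Since $m\le B$, (A.2) yields $\|c\|\le1$.

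We construct the scaffold by a random periodic choice, in the spirit of Erdős and Rogers (1962). For the Epanechnikov kernel,

$$\tau=\frac2{(d+2)(d+4)}\ge\frac1{3d^2}.$$

Take a Poisson process of intensity $N/\omega_d$ on $[0,4)^d$, and let $\mathcal G$ be its periodic extension. On any ball of radius at most $3/2$, it is an ordinary Poisson process. Denote the sum in (2.3) by $Z(y,\xi)$. Its mean is $N\tau$.

We have $|\phi_\xi(u)|\le3K(u)|\xi^Tu|\le3K(u)$. Use polar coordinates, the substitution $s=1-\|u\|^2$, and the inequality $(1-s)^{d/2}\le e^{-ds/2}$. For $0\le\theta\le d/12$, these give

$$\frac1{\omega_d}\int\phi_\xi^2\,e^{\theta|\phi_\xi|}\le\frac92\int_0^1s^2e^{3\theta s}(1-s)^{d/2}\,ds\le\frac{576}{d^3}.$$

The exponential formula for Poisson processes, with $e^z-1-z\le\frac12z^2e^{|z|}$, now yields

$$\log Ee^{-\theta Z}\le-\theta N\tau+288\,\theta^2N/d^3.$$

Taking $\theta=d/3456$ in Markov's inequality,

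$$P\{Z(y,\xi)\le N\tau/2\}\le\exp\{-N/(41472\,d)\}. \tag{C.1}$$

The number of points in a ball of radius $1+1/d$ is Poisson with mean at most $eN$. It exceeds $6N$ with probability at most $\exp\{e(e-1)N-6N\}\le e^{-N}$.

Put $\alpha=\tau/336$, which is less than $1/d$. Choose $\alpha$-nets of the cube and of the unit sphere, each with $\exp\{O(d\log d)\}$ points. Let $N=\lceil C_0d^2\log d\rceil$, with $C_0$ a sufficiently large absolute constant. By (C.1) and the union bound, some realisation has both of the following properties:

1. $Z(y,\xi)>N\tau/2$ at every pair of net points.
2. Every ball of radius $1+1/d$ centred at a point of the first net contains at most $6N$ points of $\mathcal G$.

By periodicity, every unit ball then contains at most $6N$ points. The function $\phi_\xi(u)$ is Lipschitz with constant 10 in $u$ and constant 4 in $\xi$. Comparing an arbitrary $(y,\xi)$ with a nearest pair of net points,

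$$Z(y,\xi)\ge N\tau/2-14\alpha\cdot6N=N\tau/4\ge1.$$

So $\mathcal G$ is a scaffold of size $6N$. ∎

## Appendix D: Proofs of Proposition 4.4 and Corollary 4.5

*Proof of Proposition 4.4.* Since $\ell$ is affine, the convex hull condition provides an index $k$ with $K_k\ge1/\kappa$ and $\ell(u_k)\ge\ell(0)$. Put $w=w_k$. Then $\ell(0)\le\kappa w$, and (2.2) gives

$$0\le\sum_{j\ne k}K_j\ell(u_j)^2=\ell(0)-w\,\ell(u_k)\le(1-w)\,\ell(0).$$

Hence $0<w\le1$ and $\ell(0)\le\kappa$, so $\|c\|^2\le H$ by (A.2).

The term with index $k$ contributes a vector of norm at most $w$ to $c$. Applying the argument of (A.2) to the remaining terms,

$$\|c\|\le w+\{Hw(1-w)\}^{1/2}.$$

With $w=(1+\cos\theta)/2$ and $0\le\theta<\pi$, the right-hand side is $\frac12(1+\cos\theta+\sqrt H\sin\theta)$. This is at most $\frac12(1+\sqrt{1+H})$. ∎

*Proof of Corollary 4.5.* Put $N=nh^d$. Let $G$ be the event that every tile meeting the window is occupied, and that each sum

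$$N^{-1}\sum_{\mathcal R}K_i^r\,u_i^\alpha\qquad(r=1,2;\ \text{multi-indices }|\alpha|\le2)$$

is within $N^{-1/4}$ of its mean. Boundedly many tiles meet the window, and each has probability at least a constant multiple of $h^d$. With Bernstein's inequality, this gives $P(G^c)=O\{\exp(-b\sqrt N)\}$ for some $b>0$.

On $G$ there are no pseudo points in the window, and the usual calculation applies (cf. Ruppert and Wand 1994). Uniformly on $G$, the polynomial $N\ell$ tends to the constant $\{k_0f(x)\}^{-1}$. By Taylor expansion and (2.1), the conditional bias is $\frac12h^2\mu\,\Delta g(x)+o(h^2)$. The conditional variance is $\{1+o(1)\}\,\sigma^2\int K^2/\{k_0^2f(x)N\}$.

Off $G$, the conditional variance is at most $\sigma^2$, and the absolute conditional bias is at most $2\sup|g|\sum|w_j|$. By Lemma A.1, either $\sum|w_j|=1$, or $\ell(0)\le1$ and

$$\Big(\sum|w_j|\Big)^2\le\ell(0)\sum K_j\le\sum K_j.$$

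Since $E(\sum K_j)^2=O(N^2)$, the Cauchy–Schwarz inequality bounds the contribution of $G^c$ to the mean squared error by $O\{N\exp(-b\sqrt N/2)\}=o(1/N)$. ∎
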